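# The Byzantine Resilience Threshold of Distributed Observers on Dense Geometric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a linear time-invariant (LTI) system is monitored by nodes spread evenly, at known positions, over a flat $d$-dimensional torus. Each node communicates with the roughly $D$ nodes within unit distance, and every neighborhood contains at most $f$ Byzantine nodes. We ask for the largest $f$ at which all regular nodes can estimate the state. If some unstable mode goes unmeasured in a ball much larger than the communication range, we prove that in the dense limit the answer is
$$\min\{\sigma/2,\ \gamma_dD\}+o(D).$$
Here $\sigma$ measures the redundancy of the sensors, and $\gamma_d$ is an explicit constant, with $\gamma_2=\frac16+\frac{\sqrt3}{4\pi}\approx0.3045$. Observers based on strong robustness cannot pass $(\frac14+o(1))D$ in this setting. When the unstable eigenvalues have geometric multiplicity one, we come within $\varepsilon D$ of the threshold using an observer whose order is independent of the size and degree of the network. The results cover grids and dense random geometric graphs. They also determine the asymptotic threshold for reliable broadcast on Euclidean grids.

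## 1 Introduction

In a wireless sensor network, geography decides which nodes can communicate. An attacker can exploit this by corrupting a wall of nodes between the sensors that measure a mode and the nodes that do not. A designer therefore needs to know how much corruption such a network can withstand.

Mitra and Sundaram [1] formulated distributed state estimation under locally bounded Byzantine attacks and asked how many adversaries can be tolerated. They gave a necessary condition based on *pair cuts*, and a sufficient condition called *strong robustness*. They singled out random geometric graphs as the most relevant model of a large network. For such graphs on the unit square, with mean degree $D$, their guarantee reaches $f\approx D/(15\pi)\approx0.02D$ [1, Proposition 7]. In this paper we find the threshold over all algorithms, working on a torus to exclude boundary effects.

**Related Work:** Further resilient estimators appear in [2–4]. They come with sufficient graph conditions, but do not give the tolerance of a geometric network. Strong robustness is equivalent to bootstrap percolation [1], which was studied on random geometric graphs in [5,6]. Resilience of these graphs to edge deletions is treated in [7].

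The closest work concerns reliable broadcast. Koo [8] introduced locally bounded adversaries on grids. Bhandari and Vaidya [9] found the exact threshold for square neighborhoods. For Euclidean neighborhoods of radius $r$, they argued that about $0.23\pi r^2$ adversaries can be tolerated, and that about $0.3\pi r^2$, placed along a straight wall, cannot. Lu, Liu and Ren [10] announce a protocol that improves on the tolerance of [9]; we have not compared their constant with ours. Pair cuts originate with Pelc and Peleg [11], and their absence suffices for broadcast when the topology is known [12]. That characterization leaves open which pair cuts a geometric graph contains, since a wall may have any shape and the adversaries may have any density along it.

**Contributions:** Let $B\subset\mathbb R^d$ be the unit ball, and define
$$\gamma_d=\frac{\operatorname{vol}\{u\in B:0\le u_1\le 1/2\}}{\operatorname{vol}B}.$$
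Thus $\gamma_1=1/4$, $\gamma_2=\frac16+\frac{\sqrt3}{4\pi}$, $\gamma_3=11/32$, and $\gamma_d<1/2$. All results concern the evenly spread networks and the adversary model of Section 2.

First, we show that below $(\gamma_d-o(1))D$ the network costs nothing: for every LTI system, distributed estimation is possible exactly when the sensors themselves are sufficiently redundant. Above $(\gamma_d+o(1))D$, no algorithm can estimate an unstable mode throughout a large ball in which it is unmeasured. Together these give the threshold formula (Theorem 3). The key step excludes walls of every shape by lifting one neighborhood to a sphere of two more dimensions.

Second, under additional assumptions on the sensors, we construct local, time-invariant observers that approach the threshold. One has bounded order (Theorem 2). The other, for the plane, only takes medians of values relayed over three hops (Theorem 4).

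Third, we obtain the sharp sensor probability for random geometric graphs of degree $a\ln N$ with $a$ large, and the thresholds for broadcast and Byzantine agreement (Corollaries 1 and 2).

**Notation:** $B(\xi,r)$ is a closed ball, and $\omega_d=\operatorname{vol}B$. The dimension $d$ is fixed, and $C$ denotes constants depending only on $d$. An eigenvalue $\lambda$ is unstable if $|\lambda|\ge1$. We abbreviate "with probability tending to one" by w.h.p.

## 2 System, Network and Attack Model

**System Model:** The plant and the measurement of node $i\in\mathcal V$ are
$$\mathbf x[k+1]=\mathbf A\mathbf x[k],\qquad \mathbf y_i[k]=\mathbf C_i\mathbf x[k],\qquad \mathbf x[k]\in\mathbb R^n.$$
For $\mathcal Y\subseteq\mathcal V$, the matrix $\mathbf C_{\mathcal Y}$ stacks the $\mathbf C_i$ with $i\in\mathcal Y$. To avoid trivial cases, we assume that $(\mathbf A,\mathbf C_{\mathcal V})$ is detectable and that some $(\mathbf A,\mathbf C_i)$ is not. As in [1], the *source set* $\mathcal S_j$ of an unstable eigenvalue $\lambda_j$ consists of the nodes $i$ such that $\mathbf C_i$ annihilates no eigenvector for $\lambda_j$.

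**Network Model:** Node $i$ has a position $\xi_i$ on the torus $\mathbb R^d/L\mathbb Z^d$, where $L\ge30$. Its neighborhood $\mathcal N_i$ consists of all nodes within distance $1$, including $i$.

**Definition 1 ($\delta$-uniform network).** Tile the torus by half-open cubes of side $\delta$, called *cells*, and let $\mathcal V_c$ be the set of nodes in cell $c$. The network is *$\delta$-uniform* if, for some $m>0$,
$$(1-\delta)m\le|\mathcal V_c|\le(1+\delta)m\quad\text{for all }c.$$
Its *nominal degree* is $D=\omega_dm/\delta^d$.

A union of cells of volume $v\omega_d$ then holds between $(1-\delta)vD$ and $(1+\delta)vD$ nodes. Put
$$\tau=\delta\sqrt d,\qquad \rho=1-2\tau,\qquad f_0=\big((1-\delta)\rho^d\gamma_d-\delta\big)D.\tag{1}$$
Here $\tau$ is the diameter of a cell, and $f_0\ge(\gamma_d-C\delta)D$.

Throughout, the network is $\delta$-uniform, with $\delta$ small enough that $\tau\le1/10$, $f_0>0$ and $(1+\delta)(1+\tau)^d\le2$. In particular, $|\mathcal N_i|\le2D$. The *dense limit* is $\delta\to0$, which forces $D\to\infty$.

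**Adversary Model:** An unknown set $\mathcal A$ of nodes is adversarial, and the others are *regular*. Adversaries are omniscient, may collude, and may send different messages to different neighbors.

**Definition 2 (Load and $f$-local set).** The *load* of $\mathcal S\subseteq\mathcal V$ is $\ell(\mathcal S)=\max_{i\in\mathcal V}|\mathcal S\cap\mathcal N_i|$. The set is *$f$-local* if $\ell(\mathcal S)\le f$.

As in [8,9], the bound applies to every neighborhood. The variant in [1] constrains only the neighborhoods of regular nodes; see Remark 2.

Algorithms are causal, synchronous and deterministic, and exchange real numbers. They may depend on $f$, the positions and the system matrices. A receiver knows which neighbor sent each message, and reads a missing or malformed value as $0$.

**Problem 1.** Design an algorithm under which $\hat{\mathbf x}_i[k]-\mathbf x[k]\to0$ at every regular node $i$, for every $\mathbf x[0]$ and every behavior of every $f$-local set $\mathcal A$.

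Let $f^*$ be the largest integer $f$ for which Problem 1 is solvable.

## 3 Fundamental Limitations on Geometric Networks

An adversary can attack either the sensors of a mode or the routes leading away from them. We introduce one notion for each attack.

**Definition 3 (Sensing redundancy).** Following [1], a proper subset $\mathcal F\subset\mathcal V$ is *critical* if $(\mathbf A,\mathbf C_{\mathcal V\setminus\mathcal F})$ is not detectable. The *sensing redundancy* $\sigma$ is the smallest load of a critical set.

If all unstable eigenvalues have geometric multiplicity one, the PBH test gives $\sigma=\min_j\ell(\mathcal S_j)$.

**Definition 4 (Blind ball).** A ball of radius $R$, with $10\le R\le L/2-5$, is *blind* if $(\mathbf A,\mathbf C_{\mathcal Y})$ is not detectable, where $\mathcal Y$ is the set of nodes in the ball.

We first recall the pair-cut argument of [1, Theorem 1] and [11].

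**Lemma 1.** *Let $\mathcal Y\neq\emptyset$, $\mathcal H_1$ and $\mathcal H_2$ be disjoint, with $\mathcal H_1$ and $\mathcal H_2$ both $f$-local. Suppose that every neighbor of a node in $\mathcal Y$ lies in $\mathcal Y\cup\mathcal H_1\cup\mathcal H_2$. If $(\mathbf A,\mathbf C_{\mathcal Y})$ is not detectable, Problem 1 is unsolvable.*

*Proof.* Choose $\boldsymbol\eta$ unobservable from $\mathcal Y$ with $\mathbf A^k\boldsymbol\eta\not\to0$. In one execution, let $\mathbf x[0]=0$ and $\mathcal A=\mathcal H_2$. In another, let $\mathbf x[0]=\boldsymbol\eta$ and $\mathcal A=\mathcal H_1$. Each adversary sends what it sends in the other execution, where it is regular. By causality, this defines both executions inductively. The nodes of $\mathcal Y$ have the same measurements and messages in both, and hence the same estimates. These cannot be asymptotically correct in both. ∎

**Lemma 2.** *Let $h\in\{2,3\}$. A set of load at most $s$, where $s>0$, can be partitioned into $h$ sets of load at most $s/h+\sqrt{s\ln(6D)}$.*

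*Proof.* Assign the elements to parts independently and uniformly. By Hoeffding's inequality, some part exceeds the bound in $\mathcal N_i$ with probability at most $3/(6D)^2$. At most $(2D)^2$ neighborhoods meet $\mathcal N_i$. Since $e\cdot3(2D)^2/(6D)^2<1$, the Lovász local lemma [13] gives an assignment with no violation. ∎

The second bound below uses the wall of [8,9], bent into a shell.

**Theorem 1.** *We have $f^*<\sigma/2+\sqrt{\sigma\ln(6D)}$. If there is a blind ball of radius $R$, then also*
$$f^*<\big(\gamma_d+C(\delta+1/R)\big)D+\sqrt{2D\ln(6D)}.\tag{2}$$

*Proof.* For the first bound, split a critical set $\mathcal F$ of load $\sigma$ by Lemma 2, and apply Lemma 1 with $\mathcal Y=\mathcal V\setminus\mathcal F$.

For (2), center the blind ball at the origin. Let $\mathcal Y$ be its nodes, and let $\mathcal H$ be the nodes in the shell $R<|u|\le R+1$. Suppose that $\mathcal N_i$ meets $\mathcal H$, and put $e=\xi_i/|\xi_i|$. Every $u\in B(\xi_i,1)$ with $|u|\ge R$ satisfies
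$$0\le|u|-u\cdot e=\frac{|u|^2-(u\cdot e)^2}{|u|+u\cdot e}\le\frac1R.\tag{3}$$
So $\mathcal H\cap\mathcal N_i$ lies in a slab of width $1+1/R$. Among slabs of a given width, the central one has the largest intersection with a ball. Enlarging the slab and the ball by $\tau$ and counting cells gives
$$\ell(\mathcal H)\le\big(2\gamma_d+C(\delta+1/R)\big)D.$$
Also $\ell(\mathcal H)\le2D$. Lemmas 2 and 1 now give (2). ∎

Recall that a graph is *strongly $r$-robust* with respect to $\mathcal S_j$ if every nonempty set of non-source nodes has a member with at least $r$ neighbors outside that set.

**Proposition 1.** *If there is a blind ball of radius $R$, then strong $r$-robustness with respect to all source sets requires $r\le(\frac12+C(\delta+1/R))D$.*

*Proof.* The nodes $\mathcal Y$ of the ball include no source of some unstable eigenvalue. By (3), the neighbors of $i\in\mathcal Y$ outside $\mathcal Y$ lie in the half-space $(u-\xi_i)\cdot e\ge-1/R$. Counting cells gives the bound. ∎

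The conditions in [1, Theorems 6 and 7] use $r=3f+1$ and $r=2f+1$. They therefore stop at about $D/6$ and $D/4$, respectively. We now build an observer that reaches $\gamma_dD$.

## 4 Resilient Estimation by Iterated Trimming

In Sections 4 and 5, we assume that $f<f_0$.

### 4.1 Preliminaries

Two cells are *linked* if every point of one is within distance $1$ of every point of the other. Each cell is linked to itself. The closures of cells that are not linked are more than $\rho$ apart.

The *patch* $\mathcal P(\xi)$ is the set of cells meeting $B(\xi,\rho)$, and $\mathcal V(\xi)$ is the set of nodes in these cells. If node $i$ lies in the same cell as $\xi$, then $\mathcal V(\xi)\subseteq\mathcal N_i$. The patch covers $B(\xi,\rho)$ and lies in $B(\xi,1)$. Hence, for every $f$-local $\mathcal A$ and every $\xi$,
$$|\mathcal A\cap\mathcal V(\xi)|\le f,\qquad \rho^dD\le m|\mathcal P(\xi)|\le D.\tag{4}$$

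**Definition 5 (Profile and heavy set).** A *level* is an integer multiple of $\delta m$ in $[0,(1+2\delta)m]$. A *profile* $b$ assigns a level to each cell, subject to
$$\sum_{c\in\mathcal P(\xi)}b(c)\le f+\delta D\quad\text{for all }\xi.$$
A set $\mathcal U\subseteq\mathcal V(\xi)$ is *heavy at $\xi$* if $|\mathcal U|>2(f+\delta D)$.

A profile is a guess at the number of adversaries in each cell. By (4), rounding each $|\mathcal A\cap\mathcal V_c|$ up to a level gives a profile $b_{\mathcal A}$. By (1), (4) and $\gamma_d<1/2$, the whole set $\mathcal V(\xi)$ is heavy at $\xi$.

### 4.2 The Filter

For a list of more than $q$ numbers, let $\operatorname{trim}_q$ be the largest entry left after deleting the $\lfloor q\rfloor$ largest.

Let $\mathcal U$ be heavy at $\xi$, and let each $l\in\mathcal U$ hold a scalar $v_l$. A *word* is a sequence $w=(c_0,q_0)\cdots(c_t,q_t)$ of cells and levels such that consecutive cells are linked, $q_0<|\mathcal U\cap\mathcal V_{c_0}|$, and $q_s<|\mathcal V_{c_s}|$ for $s\ge1$. We use words of length at most $\Lambda=2\cdot15^d$.

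Every node $i$ whose cell is linked to the last cell of a word computes and broadcasts a value for that word:
$$v_i^{(c_0,q_0)}=\operatorname{trim}_{q_0}(v_l:l\in\mathcal U\cap\mathcal V_{c_0}),\qquad v_i^{w(c,q)}=\operatorname{trim}_q(v_l^w:l\in\mathcal V_c).\tag{5}$$
The lists consist of the values that $i$ received. Each letter of the word takes one time-step.

Let $\mathcal W_i(b)$ be the set of words of length $\Lambda$ held by $i$ in which $q_s=b(c_s)$ for all $s$. A node $i$ within distance $3$ of $\xi$ outputs
$$\Phi_i=\min_{\text{profiles }b}\ \max_{w\in\mathcal W_i(b)}v_i^w.\tag{6}$$
Lemma 5 will show that the sets $\mathcal W_i(b)$ are nonempty.

### 4.3 The Observer

Use real Jordan coordinates as in [1], so that the block of $\lambda_j$, together with its conjugate, obeys $\mathbf z^{(j)}[k+1]=\mathbf M_j\mathbf z^{(j)}[k]$. Stable blocks are estimated by zero. A node in $\mathcal S_j$ estimates $\mathbf z^{(j)}$ with exponentially decaying error by a local Luenberger observer [1, Lemma 2].

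Suppose that $\mathcal S_j\cap\mathcal V(o_j)$ is heavy at some point $o_j$. Assign a heavy set $\mathcal U_j(i)$ to each $i\notin\mathcal S_j$ as follows.

1. If $\xi_i$ is within distance $3$ of $o_j$, take $\mathcal U_j(i)=\mathcal S_j\cap\mathcal V(o_j)$.
2. Otherwise take $\mathcal U_j(i)=\mathcal V(\xi)$, where $\xi$ lies at distance $2$ from $\xi_i$ on a shortest path to $o_j$. Every node of this set is closer to $o_j$ than $i$ is, by at least $1$.

At every time-step, a new instance of the filter starts on each coordinate of the current estimates of the nodes in $\mathcal U_j(i)$. Let $\boldsymbol\Phi_i[k]$ collect the outputs of the instances started at time $k-\Lambda$. Node $i$ sets
$$\hat{\mathbf z}^{(j)}_i[k]=\mathbf M_j^{\Lambda}\,\boldsymbol\Phi_i[k].\tag{7}$$

## 5 Analysis of the Estimation Strategy

We use the Lévy–Schmidt isoperimetric inequality [14]: among closed subsets of a sphere with a given measure, a cap has the smallest geodesic $t$-neighborhood, for every $t>0$.

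**Lemma 3.** *Let $X$ and $Y$ be compact subsets of a ball of radius $\rho$ in $\mathbb R^d$, at distance at least $\rho$ from each other. Then one of them has volume at most $(\frac12-\gamma_d)\omega_d\rho^d$.*

*Proof.* Rescale to $\rho=1$. Let $\nu$ be the uniform probability measure on the sphere $S^{d+1}\subset\mathbb R^{d+2}$. Dropping $h$ coordinates of a uniform point on a sphere gives a density proportional to $(1-|u|^2)^{(h-2)/2}$. For $h=2$ this is constant, as in Archimedes' theorem. So projection onto the first $d$ coordinates sends $\nu$ to normalized volume on $B$.

The preimages $\tilde X$ and $\tilde Y$ are at Euclidean distance at least $1$, and hence at geodesic distance at least $\pi/3$. The cap $\{u_1\ge\frac12\}$ has geodesic radius $\pi/3$ and measure $\frac12-\gamma_d$.

Suppose that $\nu(\tilde X)\ge\frac12-\gamma_d$. For $t<\pi/3$, the $t$-neighborhood of $\tilde X$ misses $\tilde Y$ and has at least the measure of a cap of radius $\pi/3+t$. As $t\uparrow\pi/3$, that measure tends to $\nu\{u_1\ge-\frac12\}=\frac12+\gamma_d$. Thus $\nu(\tilde Y)\le\frac12-\gamma_d$. ∎

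The next lemma says that every wall, whatever its shape, fills as much of some ball as a straight wall does.

**Lemma 4.** *Let $\mathcal K$ be a set of cells such that*
$$m|\mathcal K\cap\mathcal P(\xi)|<2\gamma_d\rho^dD\quad\text{for all }\xi.\tag{8}$$
*Let $c\notin\mathcal K$ and $c'$ be cells whose centers are within distance $5$. Then there are cells $c=c_0,c_1,\dots,c_\Lambda=c'$, with consecutive cells linked, such that $c_0,\dots,c_{\Lambda-1}\notin\mathcal K$.*

*Proof.* Let $I$ be the segment joining the two centers, and set
$$\mathcal Q=\{c'\}\cup\bigcup_{\xi\in I}\big(\mathcal P(\xi)\setminus\mathcal K\big).$$
These cells lie within distance $7/2$ of the midpoint of $I$. Since $L\ge30$, we may treat this region as Euclidean.

Let $X$ be the closure of the union of the cells reachable from $c$ by links within $\mathcal Q$. Let $Y$ be the closure of the union of the other cells of $\mathcal Q$. Suppose that $c'$ is not reachable. Since $X$ and $Y$ are more than $\rho$ apart, the continuous function
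$$g(\xi)=\operatorname{vol}(X\cap B(\xi,\rho))-\operatorname{vol}(Y\cap B(\xi,\rho))$$
is positive at the center of $c$ and negative at the center of $c'$. It therefore vanishes at some $\xi\in I$.

At this point the two volumes are equal, so Lemma 3 bounds both. The rest of $B(\xi,\rho)$ has volume at least $2\gamma_d\omega_d\rho^d$, and is covered by cells of $\mathcal K\cap\mathcal P(\xi)$. Since each cell has volume $\omega_dm/D$, this contradicts (8).

Now take a shortest chain from $c$ to $c'$ in $\mathcal Q$. Its cells of even index are pairwise unlinked. The balls of radius $1/4$ about their centers are therefore disjoint, and they lie in a ball of radius $15/4$. So there are at most $15^d$ such cells, and the chain has at most $\Lambda$ links. Repeating $c_0$ makes the number exactly $\Lambda$. ∎

**Lemma 5.** *Let $\mathcal U$ be heavy at $\xi$, and let $\mathcal A$ be $f$-local. Suppose that $v_l\in[\alpha,\beta]$ for all regular $l\in\mathcal U$. Then $\Phi_i$ is well defined and lies in $[\alpha,\beta]$ for every regular $i$ within distance $3$ of $\xi$.*

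*Proof.* Fix any profile $b$, and let
$$\mathcal K=\{c:b(c)+b_{\mathcal A}(c)\ge|\mathcal V_c|\}.$$
For every point $\xi'$,
$$(1-\delta)m|\mathcal K\cap\mathcal P(\xi')|\le2(f+\delta D)<2(1-\delta)\gamma_d\rho^dD,$$
so (8) holds. Since $\mathcal U$ is heavy, some $c_0\in\mathcal P(\xi)$ satisfies $|\mathcal U\cap\mathcal V_{c_0}|>b(c_0)+b_{\mathcal A}(c_0)$. In particular, $c_0\notin\mathcal K$.

Apply Lemma 4 to $c_0$ and the cell of $i$. The cells $c_0,\dots,c_{\Lambda-1}$, with levels $q_s=b(c_s)$, form a word $w\in\mathcal W_i(b)$. At stage $s$ of this word, the list in (5) has more than $q_s$ regular entries, and hence at least $\lfloor q_s\rfloor+1$. By induction on $s$, every regular node computes a value at least $\alpha$. Thus $v_i^w\ge\alpha$. As $b$ was arbitrary, $\Phi_i\ge\alpha$.

Next take $b=b_{\mathcal A}$ and any $w\in\mathcal W_i(b)$. At stage $s$, at most $\lfloor q_s\rfloor$ entries are adversarial, so one of the $\lfloor q_s\rfloor+1$ largest entries is regular. Induction gives $v_i^w\le\beta$. Hence $\Phi_i\le\beta$. ∎

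**Theorem 2.** *Let $f<f_0$. Suppose that, for each unstable $\lambda_j$, some patch contains more than $2(f+\delta D)$ nodes of $\mathcal S_j$. Then the time-invariant observer (5)–(7) solves Problem 1 with exponential convergence, from any initialization. Each node stores and broadcasts at most $n\delta^{-C}$ real numbers per step.*

*Proof.* Fix $j$, and write $\mathbf e_i=\hat{\mathbf z}^{(j)}_i-\mathbf z^{(j)}$. For regular $i\notin\mathcal S_j$ and $k\ge\Lambda$, Lemma 5 applied to each coordinate gives
$$\|\mathbf e_i[k]\|_\infty\le\|\mathbf M_j^\Lambda\|_\infty\max_{l\in\mathcal U_j(i)\setminus\mathcal A}\|\mathbf e_l[k-\Lambda]\|_\infty.\tag{9}$$
The errors of regular sources decay exponentially. Every member of $\mathcal U_j(i)$ is a source or is closer to $o_j$ than $i$ is. Induction on the distance to $o_j$ proves convergence.

A cell is linked to at most $C\delta^{-d}$ cells, and there are at most $3+1/\delta$ levels. So a node holds at most $\delta^{-C}$ words. For each coordinate, a word has at most two versions, according to whether its first list is $\mathcal V_{c_0}$ or $\mathcal S_j\cap\mathcal V_{c_0}$. These versions serve all recipients at once, which gives the stated count. ∎

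**Remark 1.** We have $|\mathcal N_i\setminus\mathcal V(\xi_i)|\le C\delta D$. So if the unstable eigenvalues have geometric multiplicity one, Theorem 2 applies whenever $f\le\min\{\sigma/2,\gamma_dD\}-C\delta D$. The minimum in (6) involves only nearby cells, and so has a number of cases bounded in terms of $\delta$ and $d$. These bounds are large. Section 7 gives a much simpler planar design.

The same construction lets a single node speak to the whole network.

**Lemma 6.** *If $f<f_0$, there is a protocol of fixed duration by which a node $l$ sends a real number, such that every regular node outputs that number whenever $l$ is regular.*

*Proof.* Node $l$ sends the number to the heavy set $\mathcal V(\xi_l)\subseteq\mathcal N_l$. Run (5)–(7) with these nodes as sources and $\mathbf M_j=1$. Regular sources have zero error. By (9), so does every regular node after a number of steps that depends only on the network. ∎

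## 6 The Resilience Threshold

Combining the preceding sections gives our main result. It places no restriction on the spectrum of $\mathbf A$.

**Theorem 3.** *Consider an LTI system monitored by a $\delta$-uniform network, as in Section 2.*

*(i) If $f<f_0$, then Problem 1 is solvable if and only if $(\mathbf A,\mathbf C_{\mathcal V\setminus(\mathcal A_1\cup\mathcal A_2)})$ is detectable for all $f$-local sets $\mathcal A_1,\mathcal A_2$. In particular,*
$$f^*\ge\min\{\sigma/2,f_0\}-1.$$

*(ii) If there is a blind ball of radius $R$, then as $\delta\to0$ and $R\to\infty$,*
$$f^*=\min\{\sigma/2,\ \gamma_dD\}+o(D),$$
*uniformly over systems and networks.*

*Proof.* (i) A patch holds more than $2f$ nodes, so two $f$-local sets cannot cover $\mathcal V$. Necessity follows from Lemma 1 with $\mathcal H_1=\mathcal A_1$, $\mathcal H_2=\mathcal A_2\setminus\mathcal A_1$, and $\mathcal Y$ the remaining nodes.

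For sufficiency, let $\mathbf O_l$ be the observability matrix of $(\mathbf A,\mathbf C_l)$. After $n$ steps, a regular node $l$ knows $\mathbf O_l\mathbf x[0]$. Every node sends this vector using Lemma 6. A regular node $i$ obtains reports $\mathbf r_{il}$, which are correct for all $l\notin\mathcal A$.

Node $i$ now decodes by exhaustive search, as in centralized secure estimation [15]. It finds an $f$-local set $\mathcal A'$ and a vector $\mathbf x'$ with $\mathbf r_{il}=\mathbf O_l\mathbf x'$ for all $l\notin\mathcal A'$. Such a pair exists, since $(\mathcal A,\mathbf x[0])$ qualifies. It then sets $\hat{\mathbf x}_i[k]=\mathbf A^k\mathbf x'$. The difference $\mathbf x'-\mathbf x[0]$ is unobservable from $\mathcal V\setminus(\mathcal A\cup\mathcal A')$, so detectability gives $\mathbf A^k(\mathbf x'-\mathbf x[0])\to0$.

If $2f<\sigma$, a union of two $f$-local sets has load less than $\sigma$ and is not critical. This gives the lower bound on $f^*$.

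(ii) Combine (i) with Theorem 1, using $f_0\ge(\gamma_d-C\delta)D$, $\sigma\le2D$ and $D\to\infty$. ∎

In a *random geometric graph*, the positions form a homogeneous Poisson process with mean size $N$ and mean degree $D=\omega_dN/L^d$. Part (ii) below concerns the degree regime and sensor model of [1, Proposition 7].

**Corollary 1.** *Consider random geometric graphs on the torus, with $N\to\infty$.*

*(i) If $D/\ln N\to\infty$ and $R\to\infty$, then w.h.p. the formula of Theorem 3(ii) holds for every system with a blind ball of radius $R$.*

*(ii) Fix $0<\gamma<\gamma_d$, and a constant $a$ sufficiently large in terms of $\gamma$ and $d$. Let $D=a\ln N$ and $f=\lfloor\gamma D\rfloor$. Fix an unstable $\mathbf A$ whose unstable eigenvalues have geometric multiplicity one. For each of them, let the nodes be sources independently with probability $p\in(0,1)$. Let $p_c$ be the unique solution in $(0,2\gamma)$ of*
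$$p_c-2\gamma+2\gamma\ln(2\gamma/p_c)=1/a.$$
*Then Problem 1 is w.h.p. solvable if $p>p_c$, and w.h.p. unsolvable if $p<p_c$.*

In *reliable broadcast*, all regular nodes must output the value of a regular sender. In *Byzantine agreement* [16], they must in addition output a common value when the sender is adversarial.

**Corollary 2.** *As $\delta\to0$ and $L\to\infty$, the largest tolerable $f$ is $(\gamma_d+o(1))D$ for reliable broadcast, and $(\min\{\gamma_d,\frac13\}+o(1))D$ for Byzantine agreement. On the planar integer grid with Euclidean range $r$, wrapped on a torus of side at least $r^2$, the broadcast threshold is*
$$\Big(\frac\pi6+\frac{\sqrt3}4\Big)r^2+O\big(r\sqrt{\ln r}\big).$$

Thus the wall of [9] is an asymptotically optimal attack. The corollaries are proved in Appendices A and B.

## 7 A Median Observer in the Plane

Bhandari and Vaidya [9] certify a value by $2f+1$ disjoint paths lying in one neighborhood. We show that in the plane this idea reaches the threshold. The paths come from an instance of Mamikon's sweeping-tangent theorem [17], which we verify directly.

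**Lemma 7.** *Let $B$ be the unit disk, $y_\pm=(\pm\frac12,0)$, and $\Sigma=\{u\in B:|u_1|<\frac12\}$. Let $E_\pm=\{u\in B:\pm u_1>\frac12\}$, so that $E_\pm\subset B(y_\pm,1)$. There are injective area-preserving maps*
$$T_\pm:\Sigma\setminus B(y_\pm,1)\to E_\pm\qquad\text{with }|T_\pm(u)-u|=1.$$

*Proof.* The domains miss the first coordinate axis. By reflection, it suffices to define $T_+$ for $u_2>0$, with values in the upper half-plane.

Put $e(\theta)=(-\cos\theta,\sin\theta)$, so that $e'(\theta)=(\sin\theta,\cos\theta)$. Write $u-y_+=e(\psi)/\cos\phi$ with $\psi,\phi\in(0,\pi/2)$. The inequality $u_1>-\frac12$ says that $\psi>\phi$. With $\theta=\psi-\phi\in(0,\pi/2)$ and $s=\tan\phi>0$, we have
$$u=y_++e(\theta)+s\,e'(\theta).$$
Define $T_+(u)=y_++s\,e'(\theta)$.

Both expressions are injective in $(s,\theta)$, and both have Jacobian of absolute value $s$. So $T_+$ is injective, preserves area, and moves each point by $1$. The image point has first coordinate greater than $\frac12$ and positive second coordinate. Finally,
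$$|u|^2=|T_+(u)|^2+1-\cos\theta,$$
so $T_+(u)\in B$. ∎

**Theorem 4.** *Let $d=2$ and $f\le(\gamma_2-4\delta)D$. Suppose that each $\mathcal S_j$ contains all nodes of some unit disk $B(o_j,1)$. Then each $i\notin\mathcal S_j$ can be assigned $2f+1$ relay paths of at most three hops such that the rule*
$$\hat{\mathbf z}_i^{(j)}[k]=\mathbf M_j^3\cdot\big(\text{coordinatewise median of the relayed estimates from time }k-3\big)$$
*solves Problem 1 with exponential convergence. The paths can be found by one maximum-flow computation on at most $2D$ nodes.*

*Proof.* Node $i$ is at distance $t>1$ from $o_j$. Let $y_+$ and $y_-$ lie at distances $2\tau$ and $1-\tau$ from $\xi_i$ on a shortest path to $o_j$. They are $r=1-3\tau$ apart. Scale the configuration of Lemma 7 by $r$ and place it on these two points, keeping the same names.

Call a cell meeting $B$ *left* if it meets $E_-$, *right* if it meets $E_+$, and *middle* otherwise. On the nodes of these cells, keep only the communication links directed from left to middle and from middle to right. Directed paths then have at most three nodes.

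Among these nodes, the *start nodes* are those whose cells meet $B(y_-,r)$. They lie within distance $(t-1+\tau)+r+\tau=t-\tau$ of $o_j$. The *end nodes* are those whose cells meet $B(y_+,r)$. They belong to $\mathcal N_i$, since $2\tau+r+\tau=1$.

Let $\mathcal Z$ meet every directed path from a start node to an end node, including one-node paths. Let $Z$ be the union of the cells all of whose nodes belong to $\mathcal Z$. Set $\Sigma'=\{u\in B:|u_1|<r/2-\tau\}$, whose points lie in middle cells.

For $u\in\Sigma'$, consider $T_-(u),u,T_+(u)$, omitting undefined terms. Choosing any node from the cell of each point gives a start-to-end path. So one of the points lies in $Z$. The maps preserve area, and $E_-,\Sigma,E_+$ are disjoint. Therefore
$$\operatorname{vol}Z\ge\operatorname{vol}\Sigma'\ge2\gamma_2\pi r^2-4\tau.$$
It follows that
$$|\mathcal Z|\ge(1-\delta)\big(2\gamma_2r^2-4\tau/\pi\big)D>(2\gamma_2-8\delta)D\ge2f.$$
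Menger's theorem gives $2f+1$ vertex-disjoint start-to-end paths.

Relay the estimate of each start node along its path to $i$, with total delay exactly three. The paths lie in one patch, so by (4) at most $f$ of them contain an adversary. Each coordinate of the median thus lies between estimates of regular start nodes. Inequality (9) follows, with $3$ in place of $\Lambda$ and the start nodes in place of $\mathcal U_j(i)$. Induction on the distance to $o_j$ completes the proof. ∎

**Remark 2.** Theorem 1 remains true under the convention of [1], which admits more adversarial sets. Theorems 2 and 4 use $f$-locality only through (4). They therefore hold under that convention too, provided that every cell contains a regular node. We do not determine the threshold under that convention when entire cells can be captured.

## 8 Conclusions

For dense, evenly spread networks on a torus with a large blind ball, we showed that the tolerable number of Byzantine nodes per neighborhood is asymptotically the smaller of a sensing term $\sigma/2$ and a communication term $\gamma_dD$. The second term comes from an isoperimetric inequality. For $d\ge2$, it is strictly larger than strong robustness can certify.

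Our observers use the node positions, and it remains open whether the same threshold can be reached without them. The threshold is also open when there is no large blind ball and $\sigma/2$ exceeds $\gamma_dD$.

## References

1. A. Mitra and S. Sundaram. Byzantine-resilient distributed observers for LTI systems. *Automatica*, 108, 2019. Numbering follows arXiv:1802.09651.
2. L. Su and S. Shahrampour. Finite-time guarantees for Byzantine-resilient distributed state estimation with noisy measurements. arXiv:1810.10086.
3. A. Mitra, F. Ghawash, S. Sundaram and W. Abbas. On the impacts of redundancy, diversity, and trust in resilient distributed state estimation. arXiv:2001.07056.
4. L. An and G.-H. Yang. Byzantine-resilient distributed state estimation: A min-switching approach. *Automatica*, 129, 2021.
5. M. Bradonjić and I. Saniee. Bootstrap percolation on random geometric graphs. *Probability in the Engineering and Informational Sciences*, 28(2):169–181, 2014.
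6. V. Falgas-Ravry and A. Sarkar. Bootstrap percolation in random geometric graphs. arXiv:2110.12166.
7. A. Espuny Díaz, L. Lichev and A. Wesolek. On the local resilience of random geometric graphs with respect to connectivity and long cycles. arXiv:2406.09921.
8. C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. In *Proc. ACM PODC*, 275–282, 2004.
9. V. Bhandari and N. H. Vaidya. On reliable broadcast in a radio network. In *Proc. ACM PODC*, 2005.
10. H. Lu, J. Liu and K. Ren. Byzantine consensus in wireless networks. IACR ePrint 2024/2017.
11. A. Pelc and D. Peleg. Broadcasting with locally bounded Byzantine faults. *Information Processing Letters*, 93(3):109–115, 2005.
12. A. Pagourtzis, G. Panagiotakos and D. Sakavalas. Reliable broadcast with respect to topology knowledge. *Distributed Computing*, 30, 2017.
13. N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.
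14. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
15. H. Fawzi, P. Tabuada and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6):1454–1467, 2014.
16. L. Lamport, R. Shostak and M. Pease. The Byzantine generals problem. *ACM Transactions on Programming Languages and Systems*, 4(3):382–401, 1982.
17. T. M. Apostol and M. A. Mnatsakanian. *New Horizons in Geometry*. MAA, 2012.

## Appendix A: Proof of Corollary 1

Each cell count is Poisson with mean $m=D\delta^d/\omega_d$, and violates Definition 1 with probability at most $2e^{-\delta^2m/3}$. There are $N/m$ cells. So the network is w.h.p. $\delta$-uniform whenever $L/\delta$ is an integer and
$$\delta^{d+2}D\ge4\omega_d\ln N.\tag{A.1}$$

(i) Choose $\delta\to0$ subject to these conditions, and apply Theorem 3(ii).

(ii) Choose $\delta$ small enough that $f_0>\gamma D$ with room to spare, and then $a$ large enough for (A.1), again with room to spare. Since $L\to\infty$, making $L/\delta$ an integer changes $\delta$ only by a factor $1+o(1)$.

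Let $J(p,\kappa)=p-\kappa+\kappa\ln(\kappa/p)$, and let $\kappa(p)>p$ solve $aJ(p,\kappa)=1$. The function $\kappa(p)$ is strictly increasing, and $\kappa(p_c)=2\gamma$. We claim that $\ell(\mathcal S_j)/D\to\kappa(p)$ in probability. The calculation is standard; compare [6, Proposition 2.3].

For fixed $\kappa>p$, a Poisson variable of mean $pD$ exceeds $\kappa D+O(1)$ with probability $N^{-aJ(p,\kappa)+o(1)}$. If $\kappa>\kappa(p)$, the expected number of neighborhoods with $\kappa D$ or more sources therefore tends to zero.

If $p<\kappa<\kappa(p)$, choose $\epsilon>0$ so small that $p'=p((1-\epsilon)^d-\epsilon^d)$ satisfies $aJ(p',\kappa)<1$. Pack $\Theta(N/\ln N)$ disjoint unit balls in the torus. Consider the event that a ball has a node within $\epsilon$ of its center, and at least $\kappa D$ sources at distance between $\epsilon$ and $1-\epsilon$ from its center. These events are independent, and each has probability $N^{-aJ(p',\kappa)+o(1)}$. So one of them occurs w.h.p., which proves the claim.

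It follows that $\sigma/D\to\kappa(p)$ in probability. If $p>p_c$, then w.h.p. $2f<\sigma$, and Theorem 3(i) gives solvability. If $p<p_c$, then w.h.p. $f\ge\sigma/2+\sqrt{\sigma\ln(6D)}$, and Theorem 1 gives unsolvability. ∎

## Appendix B: Proof of Corollary 2

Lemma 6 gives broadcast for $f<f_0$. For the converse, take a ball of radius $R=L/2-5$ centered at distance $L/2$ from the sender, and split its shell as in Theorem 1. The sender lies outside both the ball and the shell. Apply the argument of Lemma 1 to two executions in which the sender has different values. The nodes in the ball cannot distinguish them, so broadcast obeys the bound (2).

For the grid, rescale distances by $1/r$ and take $\delta=1/r$ and $m=1$. Then $D=\pi r^2$ and $L\ge r$, so (1) and (2) give the stated estimate.

For agreement, double counting gives
$$|\mathcal A|(1-C\delta)D\le\sum_{l\in\mathcal A}|\mathcal N_l|=\sum_{i\in\mathcal V}|\mathcal A\cap\mathcal N_i|\le f|\mathcal V|.$$
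So if $f<(\min\{\gamma_d,\frac13\}-C\delta)D$, fewer than a third of all nodes are adversarial. Lemma 6 simulates a complete synchronous network, on which the protocol of [16] achieves agreement.

Conversely, agreement implies broadcast, so (2) applies. Moreover, Lemma 2 partitions $\mathcal V$ into three sets of load at most $(\frac13+o(1))D$. All three are nonempty, since $\ell(\mathcal V)=(1+o(1))D$. If each were $f$-local, three processes could simulate one part each and reach agreement despite one traitor. This is impossible [16]. ∎
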